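# Inconsistency of Binned Entropy Estimators: A Fourth-Moment Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the inconsistency theorem of Paninski (2003). Suppose that $N$ independent samples from a density on $[0,1]$ are counted in $m$ equal bins, with $N/m\to c\in(0,\infty)$. Then the sorted histogram converges almost surely in $L_1$ to a step density different from the true one. If the density is bounded, the errors of the maximum likelihood, Miller-Madow, and jackknife estimators of the binned entropy converge almost surely to explicit constants that depend on the density.

The proof rests on one observation. Replacing the bin counts by independent Poisson variables costs a factor of order $\sqrt N$ in probability, and Cantelli's fourth-moment proof of the strong law can absorb that factor. No concentration inequality, Poisson limit theorem, coupling, or truncation is needed. One further moment estimate extends the limit formula to unbounded densities and gives the companion consistency theorem for $m=o(N)$.

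## 1 Introduction

The usual way to estimate an entropy is to divide the sample space into bins and count. This works when samples greatly outnumber bins. Paninski (2003) determined what happens when the two numbers are comparable: the error of the estimate settles down, but in general not to zero, and the standard bias corrections do not cure the problem. This is theorem 3 of his article. Its practical warnings about bias and error bars rest on this result, which we take as its main theorem.

A proof faces two obstacles. The bin counts are dependent, and they are binomial, whereas the limit is expressed through Poisson laws. The original argument treats these separately and, for the entropy, must also cope with the unbounded function $k\log k$. We remove both obstacles with a single pointwise inequality between two probability mass functions. That inequality applies to all events, so unbounded functions need no separate treatment. The ingredients are classical, and our contribution is to show that they suffice for the whole theorem.

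Section 2 fixes notation, and section 3 compares earlier arguments. Sections 4 and 5 contain the complete proof. Section 6 treats unbounded densities and the consistency theorem (Paninski's theorem 1), with proofs in the appendix. We do not treat the central limit theorem or the approximation-theoretic results of the original article.

## 2 The Setup: Counts on a Sieve

For each $N\ge2$, we observe $N$ i.i.d. samples falling into $m=m_N$ bins with probabilities $p_1,\dots,p_m$. The bins may depend on $N$ but not on the data. Samples for different $N$ may be nested or related in any other way. Let $n_i$ be the count in bin $i$, and put

$$\lambda_i=Np_i,\qquad \varphi(x)=x\log x,\qquad \varphi(0)=0 .$$

The entropy of the binned distribution is

$$H_N=-\sum_i\varphi(p_i)=\log N-\frac1N\sum_i\varphi(\lambda_i). \tag{2.1}$$

The symbol $\hat H$ stands for any of three estimators:

1. The maximum likelihood estimator, $\hat H_{MLE}=\log N-\frac1N\sum_i\varphi(n_i)$.
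2. The Miller-Madow estimator, $\hat H_{MM}=\hat H_{MLE}+(\hat m-1)/(2N)$, where $\hat m$ is the number of occupied bins.
3. The jackknife, $\hat H_{JK}=N\hat H_{MLE}-\frac{N-1}{N}\sum_{j=1}^N\hat H_{MLE-j}$, where $\hat H_{MLE-j}$ omits sample $j$.

We write $K_\lambda$ for a Poisson variable with mean $\lambda\ge0$, and $\|Y\|_r=(E|Y|^r)^{1/r}$ for a random variable $Y$. Integrals are over $[0,1]$, and $h(f)=-\int\varphi(f)$ is the differential entropy of a density $f$.

## 3 Previous Work

**3.1 The Original Argument.** Paninski (2003, appendix B.4) outlines a proof based on the bounded differences inequality (McDiarmid, 1989). It is applied to the $L_1$ distance, to the number of bins with a given count, and, following Antos and Kontoyiannis (2001), to $\hat H$. A binomial-to-Poisson limit then identifies the expected number of bins with each fixed count. Passing to the expected entropy requires control of the large counts. The outline leaves this step, and the nonconstancy of the limiting bias, to the reader.

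**3.2 Large Numbers of Rare Events.** The mixed Poisson limit of the sorted histogram also appears, with convergence in probability, in work on structural distribution functions (Khmaladze, 1988; Klaassen & Mnatsakanov, 2000). The closest proof is that of van Es and Kolios (2002). They find the limiting mean of a Poissonized statistic by characteristic functions, bound its variance, and return to fixed $N$ by a coupling. Their summands are indicators, and they do not consider entropy.

For entropy, Jiao, Venkat, Han, and Weissman (2017) obtain worst-case risk bounds from variance inequalities and Bernstein polynomials. Hashino and Tsukuda (2026) Poissonize the expectation of $\hat H_{MLE}$ for a fixed heavy-tailed distribution, using the same bias function as our equation 4.4. Neither result is the almost sure limit considered here.

**3.3 Borrowed Tools.** Multinomial counts are independent Poisson variables conditioned on their sum (Kolchin, Sevast'yanov, & Chistyakov, 1978). The resulting factor $e\sqrt N$ is standard for balls in bins (Mitzenmacher & Upfal, 2005, section 5.4). The fourth-moment method is Cantelli's. Chuprunov and Fazekas (2010, 2014) use the conditional representation to prove strong laws for the number of boxes with a given content, and lemma 1 below is a variant of that device. The passage to $L_1$ convergence in section 5 is the argument of Scheffé (1947).

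## 4 The Main Tool: Independence at a Cost of $\sqrt N$

**Lemma 1.** *Let $g$ be a function of polynomial growth on the nonnegative integers, and put*

$$v_N=\sum_{i=1}^m\big\|g(K_{\lambda_i})-Eg(K_{\lambda_i})\big\|_4^2 .$$

*If $v_N=O(N\log^2N)$, then*

$$\frac1N\sum_{i=1}^m\big[g(n_i)-Eg(K_{\lambda_i})\big]\to0\quad a.s.$$

*In particular, this holds if $m=O(N)$ and $Eg(K_{\lambda_i})^4$ is bounded uniformly in $i$ and $N$.*

**Proof.** Take the $K_{\lambda_i}$ independent. For every vector $k$ of nonnegative integers with sum $N$, Stirling's bound $N!\le e\sqrt N(N/e)^N$ gives

$$\Pr(n=k)=\frac{N!\,e^N}{N^N}\prod_i\frac{e^{-\lambda_i}\lambda_i^{k_i}}{k_i!}\le e\sqrt N\,\Pr(K_{\lambda_i}=k_i\text{ for all }i). \tag{4.1}$$

The variables $Y_i=g(K_{\lambda_i})-Eg(K_{\lambda_i})$ are independent and centered, so

$$E\Big(\sum_iY_i\Big)^4=\sum_iEY_i^4+3\sum_{i\ne l}EY_i^2\,EY_l^2\le3v_N^2 .$$

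By equation 4.1 and Markov's inequality, for every $\epsilon>0$,

$$\Pr\Big(\Big|\sum_i\big[g(n_i)-Eg(K_{\lambda_i})\big]\Big|>\epsilon N\Big)\le e\sqrt N\,\frac{3v_N^2}{\epsilon^4N^4}=O(N^{-3/2}\log^4N).$$

This is summable, and the Borel-Cantelli lemma applies. ∎

To use lemma 1, we write the three estimators in a common form. This is a rearrangement of the coefficients in Paninski (2003, section 5).

**Lemma 2.** *For each estimator, there is a function $a$ on the nonnegative integers, independent of $N$, with $a(0)=0$ and $0\le a\le1$, such that*

$$\hat H=\log N-\frac1N\sum_i(\varphi-a)(n_i)-\frac{a(N)}N. \tag{4.2}$$

**Proof.** Take $a=0$ for $\hat H_{MLE}$ and $a(k)=\frac12 1\{k\ge1\}$ for $\hat H_{MM}$.

For the jackknife, let $\Delta(k)=\varphi(k)-\varphi(k-1)$ for $k\ge1$, and $\Delta(0)=0$. Deleting a sample from bin $i$ lowers $N\hat H_{MLE}=\varphi(N)-\sum_l\varphi(n_l)$ by $\Delta(N)-\Delta(n_i)$. By definition, $\hat H_{JK}$ is the average of these decreases over the samples. Hence

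$$N\hat H_{JK}=N\Delta(N)-\sum_in_i\Delta(n_i).$$

Since $\sum_in_i=N$, this is equation 4.2 with $a(k)=k+\varphi(k)-k\Delta(k)$. Here $a(0)=0$ and $a(1)=1$. For $k\ge2$, we have $a(k)=k-k(k-1)\log\frac k{k-1}$, which lies in $[0,1]$ because $\frac1k\le\log\frac k{k-1}\le\frac1{k-1}$. ∎

Now subtract equation 2.1 from equation 4.2. Whenever lemma 1 applies to $g=\varphi-a$, we obtain

$$\hat H-H_N=-\frac1N\sum_ib(\lambda_i)+o(1)\quad a.s., \tag{4.3}$$

where

$$b(\lambda)=E(\varphi-a)(K_\lambda)-\varphi(\lambda). \tag{4.4}$$

The function $b$ is continuous on $[0,\infty)$, since the expectation is $e^{-\lambda}$ times an everywhere convergent power series. Also, $b(0)=0$. To bound $b$, note that strict convexity of $\varphi$ and $\log u\le u-1$ give

$$0\le\varphi(x)-\varphi(y)-(1+\log y)(x-y)\le\frac{(x-y)^2}y\qquad(x\ge0,\ y>0), \tag{4.5}$$

with the first inequality strict for $x\ne y$. Put $x=K_\lambda$ and $y=\lambda>0$, and take expectations. This gives $0<E\varphi(K_\lambda)-\varphi(\lambda)\le1$. Thus $|b|\le1$ for all three estimators, and $b>0$ on $(0,\infty)$ for the MLE.

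## 5 The $N\sim m$ Range: The Inconsistency Theorem

Let the samples come from a density $p$ on $[0,1]$, and let the bins be $m$ equal intervals. Write $n_{(1)}\ge\dots\ge n_{(m)}$ for the sorted counts. The sorted histogram, normalized as a density, is

$$p'_N(t)=\frac mN\,n_{(\lceil mt\rceil)},\qquad0<t\le1 .$$

For $c>0$, let $p'_{c,\infty}$ be the nonincreasing step function on $(0,1]$ that takes the value $j/c$ on an interval of length

$$w_j=\int e^{-cp(t)}\frac{(cp(t))^j}{j!}\,dt,\qquad j=0,1,2,\dots$$

**Theorem 1 (Inconsistency; Paninski, 2003, theorem 3).** *Suppose that $N/m\to c\in(0,\infty)$.*

*a. The function $p'_{c,\infty}$ is a density, $\|p'_N-p'_{c,\infty}\|_1\to0$ a.s., and $\|p'_{c,\infty}-p\|_1>0$.*

*b. If $p$ is bounded, then for each of the three estimators,*

$$\hat H-H_N\to B_{c,\hat H}(p):=-\frac1c\int b(cp(t))\,dt\quad a.s. \tag{5.1}$$

*For each $c$ and each estimator, $B_{c,\hat H}$ is nonconstant on the bounded densities. For the MLE,*

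$$B_{c,\hat H}(p)=h(p'_{c,\infty})-h(p)<0 .$$

**Proof.** The number $mp_{\lceil mt\rceil}$ is a difference quotient of the distribution function across an interval of length $1/m$ containing $t$. It therefore tends to $p(t)$ for almost every $t$. By bounded convergence, every bounded continuous $u$ satisfies

$$\frac1m\sum_iu(\lambda_i)=\int u(\lambda_{\lceil mt\rceil})\,dt\to\int u(cp(t))\,dt. \tag{5.2}$$

*Part a.* For $j\ge1$, put

$$G_N(j)=\frac1m\#\{i:n_i\ge j\},\qquad G(j)=\sum_{k\ge j}w_k=\int\Pr(K_{cp(t)}\ge j)\,dt .$$

Apply lemma 1 with $g(k)=1\{k\ge j\}$, and then equation 5.2. Almost surely, $G_N(j)\to G(j)$ for all $j$. Moreover, $\sum_{j\ge1}G_N(j)=N/m$ and $\sum_{j\ge1}G(j)=\int cp=c$. By the definitions of the two step functions,

$$\frac Nm\,p'_N(t)=\sum_{j\ge1}1\{t\le G_N(j)\},\qquad c\,p'_{c,\infty}(t)=\sum_{j\ge1}1\{t\le G(j)\}.$$

Hence $p'_{c,\infty}$ integrates to one, and

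$$\Big\|\frac Nmp'_N-c\,p'_{c,\infty}\Big\|_1\le\sum_{j\ge1}|G_N(j)-G(j)|=2\sum_{j\ge1}\big(G(j)-G_N(j)\big)_++\frac Nm-c .$$

The terms of the last sum are at most $G(j)$, so the right side tends to zero a.s. by dominated convergence. Since $N/m\to c$ and $\|p'_N\|_1=1$, the $L_1$ convergence follows.

The limit vanishes on a set of measure $w_0=\int e^{-cp}$. This exceeds the measure of $\{p=0\}$, so the limit differs from $p$, and indeed from every rearrangement of $p$.

*Part b.* The means $\lambda_i\le(N/m)\sup p$ are uniformly bounded, and $|(\varphi-a)(k)|\le k^2$. Since $EK_\lambda^8$ is a polynomial in $\lambda$, lemma 1 applies to $g=\varphi-a$. Equation 4.3 and equation 5.2 with $u=b$ now give equation 5.1.

For the MLE, $b>0$ on $(0,\infty)$, so $B_{c,\hat H}(p)<0$. Also,

$$\int E\varphi(K_{cp(t)})\,dt=\sum_jw_j\varphi(j)=\int\varphi(cp'_{c,\infty}),$$

and these quantities are finite. Any density $f$ satisfies $\int\varphi(cf)=\varphi(c)-c\,h(f)$. Applying this to $p'_{c,\infty}$ and to $p$ gives $B_{c,\hat H}(p)=h(p'_{c,\infty})-h(p)$.

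For nonconstancy, fix $\lambda\in[0,c)$. Consider the bounded density that equals $\lambda/c$ on $(s,1]$ and is constant on $[0,s]$. Since $|b|\le1$, its value of $B_{c,\hat H}$ tends to $-b(\lambda)/c$ as $s\downarrow0$. This limit is zero for $\lambda=0$. It is negative for $0<\lambda<\min(c,1/e)$, because $(\varphi-a)(k)\ge-k$ implies

$$b(\lambda)\ge-\lambda-\lambda\log\lambda>0 .$$

So $B_{c,\hat H}$ is not constant. ∎

For the uniform density, equation 5.1 reads $B_{c,\hat H}=-b(c)/c$. This reproduces the three series given after theorem 3 in Paninski (2003).

## 6 Beyond Bounded Densities: The $N\gg m$ Range

The limit in part b used the boundedness of $p$ only to check the hypothesis of lemma 1. In fact, that hypothesis holds for all bin probabilities.

**Proposition 1.** *If $m=O(N)$, equation 4.3 holds for each of the three estimators and every sequence of bin probabilities. In particular, in the setting of theorem 1, equation 5.1 holds for every density $p$.*

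Since $|b|\le1$, the sum in equation 4.3 contributes at most $m/N$ to the error. The same formula therefore explains consistency.

To state the result for mutual information, let the samples be i.i.d. copies of a pair $(X,Y)$ with values in arbitrary measurable spaces. Let $S_N=S_N(X)$ and $T_N=T_N(Y)$ be discretizations with $m_S$ and $m_T$ values, chosen independently of the data. Put

$$\hat I=\hat H(S_N)+\hat H(T_N)-\hat H(S_N,T_N).$$

We say that the sieve *generates* if every event determined by $X$ is a limit in probability of events determined by $S_N$, and likewise for $Y$ and $T_N$. This holds, for example, when the partitions are successive refinements that generate the two $\sigma$-algebras.

**Theorem 2 (Consistency; Paninski, 2003, lemma 1 and theorem 1).** *If $m=o(N)$, then $\hat H-H_N\to0$ a.s. If $m_Sm_T=o(N)$ and the sieve generates, then $\hat I\to I(X;Y)\in[0,\infty]$ a.s.*

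## 7 Conclusions

- Both parts of the inconsistency theorem follow from lemma 1. An indicator gives the sorted histogram, and $\varphi-a$ gives the three entropy estimators.
- Equation 4.1 replaces both the bounded differences inequality and the binomial-to-Poisson limit of the original argument. Because it applies to every event, large counts require only a finite Poisson moment.
- For $m=O(N)$, consistency and inconsistency are two cases of equation 4.3, in which each bin contributes a bias of $-b(Np_i)/N$.

## Appendix: Proofs

The proof of theorem 1 does not use this appendix.

**A.1 Proof of Proposition 1.** Fix $\lambda\ge0$, and put $\mu=\lambda+1$ and $Z=(K_\lambda-\mu)/\sqrt\mu$. For $s=\pm\mu^{-1/2}$, we have $|s|\le1$ and hence $e^s-1-s\le s^2$. Thus

$$Ee^{\pm Z}=\exp\{\lambda(e^s-1-s)-s\}\le e^2 ,$$

so $\|Z\|_8$ is bounded by an absolute constant. Equation 4.5 with $y=\mu$ gives

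$$|(\varphi-a)(K_\lambda)-\varphi(\mu)|\le(1+\log\mu)\sqrt\mu\,|Z|+Z^2+1 .$$

The $L_4$ norm of the left side is therefore at most $C\sqrt\mu\,(1+\log\mu)$, with $C$ absolute. Centering at the mean instead of at $\varphi(\mu)$ at most doubles this norm. Since $\lambda_i\le N$ and $\sum_i(\lambda_i+1)=N+m$, the function $g=\varphi-a$ has

$$v_N\le4C^2(N+m)\big(1+\log(N+1)\big)^2=O(N\log^2N).$$

Lemma 1 gives equation 4.3. Equation 5.2, which holds for every density, then gives equation 5.1. ∎

**A.2 Proof of Theorem 2.** Proposition 1 and $|b|\le1$ give $|\hat H-H_N|\le m/N+o(1)$ a.s., which proves the first claim. Applying it to the three entropies in $\hat I$ gives $\hat I-I(S_N;T_N)\to0$ a.s.

It remains to check the deterministic limit $I(S_N;T_N)\to I(X;Y)$. We use the standard characterization of $I(X;Y)$ as the supremum of $I(U;V)$ over finite-valued measurable functions $U$ of $X$ and $V$ of $Y$ (Dobrushin, 1959).

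Fix such $U$ and $V$, and approximate their finitely many level sets. This gives functions $U_N$ of $S_N$ and $V_N$ of $T_N$, with values in the same finite sets, such that $\Pr((U_N,V_N)\ne(U,V))\to0$. By data processing and the continuity of mutual information on a fixed finite alphabet,

$$I(X;Y)\ge I(S_N;T_N)\ge I(U_N;V_N)\to I(U;V).$$

Taking the supremum over $U$ and $V$ completes the proof. ∎
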